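# Linear Functions Maximize the Step-Size of the Gaussian $(\mu/\mu_{\mathrm I},\lambda)$-σSA-ES among Quasi-Concave Functions without Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen (2006) found that, on a linear fitness function, σ-self-adaptation with intermediate recombination and unbiased operators enlarges the step-size only if $\mu<\lambda/2$. This paper shows that no quasi-concave fitness function without plateaus does better. We consider Gaussian mutations, and a class of other isotropic mutations, in any dimension $n\ge2$ and for any $\mu<\lambda$. A run on such a function can be coupled with a run on a linear function so that its step-size is never the larger one. The expected changes of $\log\sigma$ agree at a single state only if the function is, almost everywhere, an increasing transformation of a linear one.

For Gaussian mutations and geometric recombination of step-sizes, we obtain asymptotically sharp lower bounds on the time to cover a given distance. If $\mu>\lambda/2$, this strategy converges almost surely to a non-optimal point on every function of the class. If $\mu\le\lambda/2$ and the gradient is locally Lipschitz, convergence to a non-stationary point has probability zero. Examples show that the comparison fails with plateaus, and with mutations that are only point-symmetric.

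**Keywords**

Evolution strategy, self-adaptation, quasi-concave fitness function, premature convergence, lower bounds.

## 1 Introduction

In σ-self-adaptation (σSA), each offspring of an evolution strategy (ES) first receives a mutated step-size and then uses it to mutate the object parameters:

$$\sigma_k=\sigma\exp(Y_k),\qquad x_k=x+\sigma_kZ_k,\qquad k=1,\dots,\lambda. \tag{1}$$

The $\mu$ offspring of highest fitness determine the next $x$ and $\sigma$. The fitness function thus acts on the step-size only through the ranking of the $x_k$.

Hansen (2006) analyzed this mechanism on $f_{\rm linear}(x)=\langle v,x\rangle$, $v\ne0$, following observations of Ostermeier (1997). If the offspring distribution is point-symmetric, the $i$-th best and the $i$-th worst offspring have equally distributed step-sizes. With unbiased operators, the drift of $\log\sigma$ therefore vanishes for $\mu=\lambda/2$ and has opposite signs for $\mu$ and $\lambda-\mu$ parents. His simulations show that it is positive for $\mu<\lambda/2$.

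The reason Hansen gives for studying $f_{\rm linear}$ is that it is the "strongest realistic indication" that the step-size should grow. This suggests a precise question. Is the response of σSA to a linear function the largest one within a natural class of functions? If so, the limitations found on $f_{\rm linear}$ hold throughout that class, at every step-size.

The earlier work we know does not answer this question.

- The response of σSA on the sphere and on other model functions has been calculated in asymptotic approximations (Beyer, 1996; Meyer-Nieberg, 2007). Auger (2005) treats the $(1,\lambda)$-σSA-ES rigorously on the one-dimensional sphere.
- Chotard et al. (2012) compute divergence rates of cumulative step-size adaptation on linear functions.
- For a family of strategies with recombination, Touré et al. (2023) use the increase of $\log\sigma$ on linear functions as the main condition for linear behavior on smooth scaling-invariant functions. Gissler (2026) studies convergence to local minima by coupling with quadratic models.
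- Rudolph (1999) gives an example in which self-adaptation can miss the global optimum.

Where these works transfer information from a linear function to another function, the linear function serves as an approximation for small steps. We prove an exact inequality instead. It needs no smoothness, no scaling invariance, and no limit in the dimension, the population size or the learning parameter.

The geometric ingredient compares a convex set with a half-space on two concentric spheres. For half-spaces that contain the center, this comparison goes back to Landau and Shepp (1970); see Latała and Oleszkiewicz (1999) for a related Gaussian inequality for symmetric sets. Truncation selection also requires half-spaces that miss the center. We know of no reference for that case and prove it by a central projection.

Section 2 shows why the question is not settled by concavity alone. Section 3 defines the algorithm and the assumptions. Section 4 proves the comparison, and Section 5 derives the lower bounds and the threshold for premature convergence. Section 6 tests the assumptions by counterexamples, and Section 7 concludes.

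## 2 Motivation: Concavity Can Favor the Longer Step

Consider two offspring with step lengths 1 and 2 and independent, point-symmetric directions. On $f_{\rm linear}$, reversing both directions reverses the ranking. In the absence of ties, each offspring wins with probability $1/2$. On a concave function long steps are penalized on average, so one expects the shorter step to win at least half of the time.

This expectation can be wrong. Let the directions be uniform on $\{\pm e_1,\pm e_2\}$, let the parent be the origin, and take the concave function

$$f(x)=x_1+\min(x_2,3x_2).$$

The short step has the equally likely fitness values $1,-1,1,-3$. The long step has the values $2,-2,2,-6$. The long step wins 9 of the 16 comparisons.

Point symmetry, which suffices on $f_{\rm linear}$, therefore does not carry the analysis over to concave functions. We will use isotropy.

## 3 The Evolutionary Algorithm

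Throughout, $n\ge2$ and $1\le\mu<\lambda$, and a Borel function $f:\mathbb R^n\to\mathbb R$ is maximized. In every generation the pairs $(Y_k,Z_k)$ in (1) are fresh independent copies of a pair $(Y,Z)$. Write $W=e^YZ$, and let $i{:}\lambda$ be the index of the $i$-th best offspring. The update is

$$x^{(g+1)}=x^{(g)}+\frac{\sigma^{(g)}}{\mu}\sum_{i=1}^\mu W_{i:\lambda},\qquad 
\sigma^{(g+1)}=\sigma^{(g)}\,\mathrm{Rec}\big(e^{Y_{1:\lambda}},\dots,e^{Y_{\mu:\lambda}}\big). \tag{2}$$

The function Rec is positive, measurable, symmetric, and nondecreasing in each argument. As in Hansen (2006), the strategy is called $\mathrm{ES_{IG}}$ if Rec is the geometric mean and $\mathrm{ES_{IA}}$ if it is the arithmetic mean. For $\mu=1$ both are the $(1,\lambda)$-σSA-ES.

The *selection drift* at the state $(x,\sigma)$ is

$$\Delta_f(x,\sigma)=\frac1\mu\sum_{i=1}^\mu \mathrm E[Y_{i:\lambda}].$$

For $\mathrm{ES_{IG}}$ it is the expected change of $\log\sigma$ in one generation.

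**Assumption 1 (Fitness)** *For every $c\in\mathbb R$, the set $\{f\ge c\}$ is convex and the set $\{f=c\}$ has Lebesgue measure zero.*

We call such functions *admissible*. Every concave function whose set of maximizers has empty interior is admissible, because each of its level sets lies in the boundary of a convex set. Strictly increasing transformations preserve admissibility. The class contains the sphere and ellipsoid models and the sharp and parabolic ridges, written for maximization.

**Assumption 2 (Mutation)** *$Y$ and $Z$ are independent. $Y$ is not constant, $\mathrm E[Y]=0$, and $\mathrm E[e^{\theta Y}]<\infty$ for all real $\theta$. The law of $Z$ is invariant under orthogonal maps, and $\log|Z|$ has a positive, strictly log-concave density on $\mathbb R$.*

Centered normal and symmetric two-point distributions are allowed for $Y$. For $Z\sim\mathcal N(0,\mathbf I)$, the density of $\log|Z|$ is proportional to $\exp(nt-e^{2t}/2)$. For the isotropic Cauchy distribution it is proportional to $e^{nt}(1+e^{2t})^{-(n+1)/2}$. Both densities are strictly log-concave.

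Under Assumption 2, the drift on $f_{\rm linear}$ does not depend on $v$, $x$ or $\sigma$. We denote it by $\Delta_{\rm lin}$.

The first lemma says that a longer step indicates a larger step-size.

**Lemma 1** *Given Assumption 2, the conditional law of $Y$ given $W$ depends only on $r=|W|$ and is stochastically increasing in $r$. Its mean $\beta(r)$ is strictly increasing.*

**Proof** The direction of $W$ is uniform and independent of $(Y,|W|)$. Let $p$ be the density of $\log|Z|$. Given $\log|W|=t$, the law of $Y$ is proportional to $p(t-y)\,\mathrm P(Y\in dy)$. For $t<t'$, strict log-concavity makes $p(t'-y)/p(t-y)$ strictly increasing in $y$.

Reweighting a law by an increasing function increases it stochastically, because two increasing functions of one variable have nonnegative covariance. The mean increases strictly because $Y$ is not constant. □

Next we express truncation selection as conditioning. Fix $(x,\sigma)$ and define

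$$F(w)=f(x+\sigma w),\qquad U(w)=\mathrm P\big(F(W)\ge F(w)\big),\qquad K_q=\{w:U(w)\le q\}.$$

If $F(W)$ has no atoms, then $U(W)$ is uniform on $(0,1)$ and $\mathrm P(W\in K_q)=q$. This is the case under Assumptions 1 and 2. Moreover, $K_q$ is then convex, being a union of nested superlevel sets of $F$.

**Lemma 2** *Suppose that $F(W)$ has no atoms. Let $Q$ have the density $c_{\mu,\lambda}\,q^\mu(1-q)^{\lambda-\mu-1}$ on $(0,1)$, where $c_{\mu,\lambda}=\lambda\binom{\lambda-1}{\mu}$. The selected pairs $(Y_{i:\lambda},W_{i:\lambda})$, listed in random order, can be generated as follows: draw $Q=q$, then draw $\mu$ independent copies of $(Y,W)$ conditioned on $W\in K_q$. In particular,*

$$\Delta_f(x,\sigma)=\mathrm E\left[\frac{G_f(Q)}{Q}\right],\qquad G_f(q)=\mathrm E\big[Y\,\mathbf 1\{W\in K_q\}\big]. \tag{3}$$

**Proof** Almost surely the selected offspring are those with the $\mu$ smallest values of $U(W_k)$. There are $c_{\mu,\lambda}$ choices for their index set together with the index of the next offspring. Condition on the value $q$ of $U$ at that next offspring. A bounded symmetric function $\Psi$ of the selected pairs then has expectation

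$$c_{\mu,\lambda}\int_0^1(1-q)^{\lambda-\mu-1}\,\mathrm E\Big[\Psi\big((Y_i,W_i)_{i\le\mu}\big)\prod_{i\le\mu}\mathbf 1\{W_i\in K_q\}\Big]dq .$$

Since $\mathrm P(W\in K_q)=q$, this is the asserted mixture. □

The law of $Q$ does not depend on $f$. It remains to compare a convex set with a half-space of the same probability.

## 4 Theoretical Results

For a closed set $K$, let $m_K(r)$ be the fraction of the sphere $\{|w|=r\}$ that lies in $K$.

We use the spherical isoperimetric inequality of Lévy and Schmidt (see Ledoux, 2001). If a Borel subset of the unit sphere has at least the measure of a cap of angular radius $\alpha>0$, then its angular $\delta$-neighborhood has at least the measure of a cap of radius $\alpha+\delta$.

**Lemma 3** *Let $K\subset\mathbb R^n$ be closed and convex, let $H$ be a closed half-space, and let $0<r<R$. If $m_K(R)>m_H(R)$, then $m_K(r)\ge m_H(r)$.*

**Proof** Write $H=\{w:\langle e,w\rangle\ge b\}$ with $|e|=1$. The hypothesis implies that $K$ lies in no rotated copy of $H$.

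*Case $b\ge0$.* We may assume $r>b$, since otherwise $m_H(r)=0$. The set $K$ contains a point of norm $R$. It also contains a point of norm at most $b$, for otherwise separation would place it in a rotated copy of $H$. By convexity it contains a point $p$ of norm $b$. Rotate $H$ so that $p=be$.

We parametrize both spheres by the directions $\omega$ of rays from $p$. For $\varrho\in\{r,R\}$, put $c_\varrho=\sqrt{\varrho^2-b^2}$ and $s=\langle p,\omega\rangle$. The ray $p+t\omega$, $t>0$, meets the sphere of radius $\varrho$ at

$$t_\varrho=-s+\sqrt{s^2+c_\varrho^2}.$$

The cosine of its angle with the normal there is $\sqrt{s^2+c_\varrho^2}/\varrho$. Relative to the uniform probability $d\omega$ on directions, the uniform probability on this sphere therefore has the density

$$j_\varrho(\omega)=\Big(\frac{t_\varrho}{\varrho}\Big)^{n-1}\frac{\varrho}{\sqrt{s^2+c_\varrho^2}}
=\Big(\frac{c_\varrho}{\varrho}\Big)^{n-2}\psi\Big(-\operatorname{arsinh}\frac{s}{c_\varrho}\Big),
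\qquad \psi(\eta)=\frac{e^{(n-1)\eta}}{\cosh\eta}.$$

The function $\psi$ is increasing, because $(\log\psi)'=n-1-\tanh\eta>0$. Let $k=(c_Rr/(c_rR))^{n-2}$. Since $c_r<c_R$, the difference $j_R-kj_r$ is nonnegative on $\Omega_+=\{\omega:\langle e,\omega\rangle\ge0\}$ and nonpositive elsewhere. The directions in $\Omega_+$ are exactly those whose rays lie in $H$.

Let $\Omega=\{\omega:p+t_R\omega\in K\}$. For $\omega\in\Omega$, convexity gives $p+t_r\omega\in K$. Hence

$$m_K(R)-k\,m_K(r)\le\int_\Omega(j_R-kj_r)\,d\omega\le\int_{\Omega_+}(j_R-kj_r)\,d\omega=m_H(R)-k\,m_H(r).$$

The conclusion follows because $k>0$.

*Case $b=-a<0$.* This is the case treated by Landau and Shepp (1970). We include the isoperimetric argument for completeness. By separation, $K$ contains the closed ball of radius $a$ about the origin. Suppose that $m_K(r)<m_H(r)$. Then $r>a$. Put

$$C_\varrho=\{\omega:|\omega|=1,\ \varrho\omega\notin K\},\qquad \delta=\arccos(a/R)-\arccos(a/r).$$

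For $\omega\in C_r$, there are a unit vector $u$ and a number $h$ such that $K\subset\{\langle u,\cdot\rangle\le h\}$ and $a\le h<r\langle u,\omega\rangle$. Thus $\omega$ lies at an angle less than $\arccos(h/r)$ from $u$, while $C_R$ contains all directions at an angle less than $\arccos(h/R)$ from $u$.

The function $h\mapsto\arccos(h/R)-\arccos(h/r)$ has the positive derivative $(r^2-h^2)^{-1/2}-(R^2-h^2)^{-1/2}$. Its value at $h\ge a$ is therefore at least $\delta$. It follows that $C_R$ contains the $\delta$-neighborhood of $C_r$.

The measure of $C_r$ exceeds $1-m_H(r)$, the measure of a cap of radius $\arccos(a/r)$. By the isoperimetric inequality, $C_R$ has at least the measure of a cap of radius $\arccos(a/R)$. This gives $m_K(R)\le m_H(R)$, a contradiction. □

**Lemma 4** *Let $W$ be isotropic, with a density and with unbounded support. Let $K$ be convex and let $H$ be a half-space with $\mathrm P(W\in K)=\mathrm P(W\in H)\in(0,1)$. Then*

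$$\mathrm P(|W|>t\mid W\in K)\le \mathrm P(|W|>t\mid W\in H)\qquad\text{for all }t>0 .$$

*If equality holds for all $t$, the closure of $K$ is a half-space.*

**Proof** The boundary of a convex set is a null set, so we may take $K$ and $H$ closed. Put $d=m_K-m_H$. Then $\mathrm E[d(|W|)]=0$, and we must show that $\mathrm E[d(|W|)\mathbf 1\{|W|>t\}]\le0$.

This is clear if $d\le0$ on $(t,\infty)$. Otherwise Lemma 3 gives $d\ge0$ on $(0,t]$, and the expectation equals $-\mathrm E[d(|W|)\mathbf 1\{|W|\le t\}]\le0$.

Equality for all $t$ implies $d(|W|)=0$ almost surely. Hence $m_K(r)\to1/2$ along some sequence $r\to\infty$. If $K$ were not a half-space, it would lie in two half-spaces with different outer unit normals. This would give $\limsup_{r\to\infty}m_K(r)<1/2$. □

We can now compare entire runs. A hat marks quantities of the run on $f_{\rm linear}$.

**Theorem 1** *Given Assumptions 1 and 2, the strategy (2) on $f$ and on $f_{\rm linear}$, started with the same step-size, can be realized on one probability space such that almost surely, for all $g$,*

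$$\sigma^{(g)}\le\hat\sigma^{(g)}\qquad\text{and}\qquad |x^{(g+1)}-x^{(g)}|\le\hat\sigma^{(g)}B_g. \tag{4}$$

*Here $B_g=\frac1\mu\sum_{i\le\mu}|\hat W_{i:\lambda}|$ is taken from generation $g$ of the run on $f_{\rm linear}$.*

**Proof** Construct one generation of both runs by Lemma 2, with the same value $Q=q$. The conditioning set is convex for $f$ and is a half-space for $f_{\rm linear}$. Both sets have probability $q$. Independently for each $i\le\mu$, proceed as follows.

1. Draw the lengths $|W_i|$ and $|\hat W_i|$ by applying their quantile functions to one uniform random number. Lemma 4 gives $|W_i|\le|\hat W_i|$.
2. Given the lengths, draw $Y_i$ and $\hat Y_i$ by applying their conditional quantile functions to a second uniform random number. By Lemma 1, these conditional laws do not involve the conditioning sets, and $Y_i\le\hat Y_i$.
3. Draw the two directions from their conditional laws.

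Each run has the correct transition law. Since Rec is symmetric and nondecreasing, the factor applied to $\sigma$ is at most the factor applied to $\hat\sigma$. Induction on $g$ and the triangle inequality give (4). □

The next theorem determines the sign of the bound and its equality cases. We call $f$ *essentially linear* if it coincides almost everywhere with a strictly increasing function of some $\langle v,\cdot\rangle$, $v\neq0$.

**Theorem 2** *Given Assumptions 1 and 2, for every state $(x,\sigma)$,*

$$\Delta_f(x,\sigma)\le\Delta_{\rm lin},\qquad \operatorname{sign}\Delta_{\rm lin}=\operatorname{sign}(\lambda-2\mu).$$

*If $f$ is essentially linear, equality holds at every state. Otherwise the inequality is strict at every state.*

**Proof** By Lemma 1, $G_f(q)=\mathrm E[\beta(|W|)\mathbf 1\{W\in K_q\}]$. Lemma 4 gives $G_f\le G_{\rm lin}$, and (3) gives the inequality.

*The sign.* Let $[\cdot]_1$ denote the first coordinate, and define $b_q$ by $\mathrm P([W]_1\ge b_q)=q$. For $q<1/2$ we have $b_q>0$, so $y\mapsto \mathrm P(e^y[Z]_1\ge b_q)$ is strictly increasing. Since $\mathrm E[Y]=0$, it follows that $G_{\rm lin}(q)>0$. Symmetry of $Z$ gives $G_{\rm lin}(1-q)=-G_{\rm lin}(q)$. Thus

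$$\Delta_{\rm lin}=c_{\mu,\lambda}\int_0^{1/2}G_{\rm lin}(q)\Big[q^{\mu-1}(1-q)^{\lambda-\mu-1}-q^{\lambda-\mu-1}(1-q)^{\mu-1}\Big]dq .$$

The ratio of the two terms in the bracket is $((1-q)/q)^{\lambda-2\mu}$, which determines the sign.

*Equality.* An essentially linear function almost surely ranks the offspring as a linear function does, so equality holds for it.

Conversely, suppose equality holds at one state. Then $G_f(q)=G_{\rm lin}(q)$ for almost every $q$. For these $q$, the two stochastically ordered laws in Lemma 4 give the same mean to the strictly increasing function $\beta$. They are therefore equal, and the closure of $K_q$ is a half-space.

Nested half-spaces have a common inner unit normal $e$. Using a countable dense set of such $q$, we obtain $U(w)=\mathrm P(\langle e,W\rangle\ge\langle e,w\rangle)$ for almost every $w$. This is a strictly decreasing function of $\langle e,w\rangle$.

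Finally, $F(W)=\chi(1-U(W))$ almost surely, where $\chi$ is the quantile function of $F(W)$. It is strictly increasing because $F(W)$ has no atoms. Since the density of $W$ is positive almost everywhere, $f$ is essentially linear. □

For $\mu\ge\lambda/2$, the process $\log\sigma^{(g)}$ of $\mathrm{ES_{IG}}$ is thus a supermartingale on every admissible function. Theorem 2 also shows that Hansen's symmetry between the best and the worst offspring characterizes the linear case within this class.

**Corollary 1** *Given Assumptions 1 and 2, if $f$ is not essentially linear, then at every state*

$$\mathrm E[Y_{1:\lambda}]<\mathrm E[\hat Y_{1:\lambda}]=\mathrm E[\hat Y_{\lambda:\lambda}]<\mathrm E[Y_{\lambda:\lambda}].$$

**Proof** Apply Theorem 2 with $\mu=1$ and with $\mu=\lambda-1$, and use $\sum_{i\le\lambda}\mathrm E[Y_{i:\lambda}]=0$. The middle equality follows by replacing every $Z_k$ with $-Z_k$, as in Hansen (2006, Theorem 1). □

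For the standard operators we obtain an explicit bound without a dimension factor. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Corollary 2** *If $Y\sim\mathcal N(0,\tau^2)$ with $\tau>0$, $Z\sim\mathcal N(0,\mathbf I)$, and $f$ is admissible, then*

$$\Delta_f(x,\sigma)\le\Delta_{\rm lin}\le2\tau^2\log(\lambda/\mu).$$

**Proof** For real $t$, put $p=\Phi(-t)$ and $m=\varphi(t)/p=\mathrm E\big[[Z]_1\mid [Z]_1\ge t\big]$. Jensen's inequality gives $e^{m^2}\le \mathrm E[e^{m[Z]_1}]/p=e^{m^2/2}/p$. Since $m\ge\max(t,0)$, we get $t\varphi(t)\le pm^2\le2p\log(1/p)$.

Now take $t=b_qe^{-Y}$, so that $\mathrm E[\Phi(-t)]=q$. Gaussian integration by parts and concavity of $p\log(1/p)$ yield

$$G_{\rm lin}(q)=\mathrm E[Y\Phi(-t)]=\tau^2\,\mathrm E[t\varphi(t)]\le2\tau^2q\log(1/q).$$

By (3), $\Delta_{\rm lin}\le2\tau^2\,\mathrm E[\log(1/Q)]\le2\tau^2\log\mathrm E[1/Q]=2\tau^2\log(\lambda/\mu)$. □

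The arguments cover two further situations.

- The coupling uses admissibility only in the current generation. The fitness function may therefore change with the past of the run. In particular, $\sigma^{(g)}\le\hat\sigma^{(g)}$ remains true if the mutations are multiplied by any invertible matrix learned from earlier generations.
- Lemmas 2–4 also apply with $Y\equiv0$ and Gaussian $Z$. Summation by parts over $\mu$ then shows that linear functions maximize $\sum_iw_i\,\mathrm E|Z_{i:\lambda}|^2$ among admissible functions, for all weights $w_1\ge\dots\ge w_\lambda$. They therefore also maximize the expected change of $\log\sigma$ under the xNES rule of Touré et al. (2023) with such weights.

## 5 Lower Bounds and Premature Convergence

In this section the strategy is $\mathrm{ES_{IG}}$, $Z\sim\mathcal N(0,\mathbf I)$, and $Y$ is as in Assumption 2.

On $f_{\rm linear}$, the process $S_g=\log(\hat\sigma^{(g)}/\sigma^{(0)})$ is a random walk. Its increments $\xi_g=S_{g+1}-S_g$ are distributed as $\xi=\frac1\mu\sum_{i\le\mu}\hat Y_{i:\lambda}$. The pairs $(\xi_g,B_g)$ are independent and identically distributed, $\xi$ has all exponential moments, and $B_g$ has all moments.

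With positive probability all $Y_k$ are positive, and likewise negative. Hence $\xi$ takes both signs, and its standard deviation $s$ is positive. If $\mu>\lambda/2$, then $\mathrm E[\xi]<0$, so convexity gives a unique $\kappa>0$ with $\mathrm E[e^{\kappa\xi}]=1$.

Let

$$T_D=\inf\{g:|x^{(g)}-x^{(0)}|\ge D\sigma^{(0)}\}$$

be the number of generations needed to cover $D$ initial step-sizes.

**Theorem 3** *Fix $n,\mu,\lambda$ and the law of $Y$, and let $D\to\infty$. With suprema over all admissible functions, the following hold for $t>0$.*

1. *If $\mu<\lambda/2$, then $\sup_f\mathrm P(T_D\le t\log D)$ tends to $0$ for $t<1/\Delta_{\rm lin}$ and to $1$ for $t>1/\Delta_{\rm lin}$.*
2. *If $\mu=\lambda/2$, then $\sup_f\mathrm P(T_D\le t\log^2D)\to2\Phi\big(-1/(s\sqrt t)\big)$.*
3. *If $\mu>\lambda/2$, then $\sup_f\mathrm P(T_D<\infty)=D^{-\kappa+o(1)}$.*

*In each case $f_{\rm linear}$ alone has the same asymptotics.*

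**Proof** By Theorem 1, the length of the path up to generation $N$ is at most $\sigma^{(0)}V_N$, where

$$V_N=\sum_{j<N}e^{S_j}B_j .$$

Put $M_N=\max_{j<N}S_j$. Markov's inequality for the event $\sum_{j<N}B_j>N^2$ gives, for every admissible $f$,

$$\mathrm P(T_D\le N)\le \mathrm P(M_N\ge\log D-2\log N)+\mathrm E[B_0]/N. \tag{5}$$

For the reverse bound, consider $f_{\rm linear}$ and let $A=\frac1\mu\sum_{i\le\mu}\hat W_{i:\lambda}$. This vector is almost surely nonzero. Stop at the first $j$ with $S_j\ge\log(2D/\varepsilon)$. With probability at least $\mathrm P(|A|\ge\varepsilon)$, the next step has length at least $2D\sigma^{(0)}$. One of its endpoints is then at least $D\sigma^{(0)}$ away from the start. Therefore

$$\mathrm P(T_D\le N)\ge \mathrm P\big(M_N\ge\log(2D/\varepsilon)\big)\,\mathrm P(|A|\ge\varepsilon)\qquad\text{on }f_{\rm linear}. \tag{6}$$

In case 1, $M_N/N\to\Delta_{\rm lin}$ almost surely. In case 2, Donsker's theorem and the reflection principle give $\mathrm P(M_N\ge as\sqrt N)\to2\Phi(-a)$ for $a>0$. Insert $N=\lfloor t\log D\rfloor$ and $N=\lfloor t\log^2D\rfloor$, respectively, in (5) and (6). Let $D\to\infty$ and then $\varepsilon\to0$.

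In case 3, take $0<\theta<\kappa$. The moments

$$\mathrm E\big[(e^{S_j}B_j)^\theta\big]=\mathrm E[e^{\theta\xi}]^j\,\mathrm E[B_0^\theta]$$

decay geometrically. Hence $\mathrm E[V_\infty^\theta]<\infty$, by subadditivity if $\theta\le1$ and by Minkowski's inequality otherwise. So $\mathrm P(T_D<\infty)\le \mathrm E[V_\infty^\theta]D^{-\theta}$ for every admissible $f$.

For the matching bound, let $N\to\infty$ in (6) with a small fixed $\varepsilon$. Cramér's ruin estimate (Feller, 1971, Chapter XII) applies to a walk with negative mean, all exponential moments and $\mathrm E[e^{\kappa\xi}]=1$. It gives $\mathrm P(\sup_jS_j\ge L)=e^{-\kappa L+o(L)}$ as $L\to\infty$, which completes the proof. □

For example, take normal $Y$ with $\tau^2=1/(2n)$ and $\mu<\lambda/2$. By Corollary 2, covering the distance $D\sigma^{(0)}$ takes at least

$$(1-\varepsilon)\,\frac{n\lambda}{\log(\lambda/\mu)}\,\log D$$

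function evaluations, with probability tending to one uniformly over all admissible functions.

We now show that $\lambda/2$ is also the exact threshold for premature convergence.

**Theorem 4** *Consider $\mathrm{ES_{IG}}$ with Gaussian $Z$ under Assumption 2, from any initial state.*

1. *Let $\mu>\lambda/2$ and let $f$ be admissible. Then $x^{(g)}$ converges almost surely, and its limit lies in any given affine hyperplane with probability zero. In particular, the limit is almost surely not a maximizer of $f$.*
2. *Let $\mu\le\lambda/2$ and let $f$ be any function with a locally Lipschitz gradient, ties being broken by index. Then $x^{(g)}$ converges to a point with $\nabla f\ne0$ with probability zero.*

**Proof** Let $\mathcal F_g$ denote the history before generation $g$ is sampled. We use three standard results (Williams, 1991):

- Lévy's zero–one law: $\mathrm P(E\mid\mathcal F_g)\to\mathbf 1_E$ almost surely for every event $E$ determined by the run.
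- The conditional Borel–Cantelli lemma: up to a null set, events $E_g\in\mathcal F_{g+1}$ occur infinitely often exactly when $\sum_g\mathrm P(E_g\mid\mathcal F_g)=\infty$.
- The martingale strong law: a square-integrable martingale converges where its predictable variation is finite, and is of smaller order than that variation elsewhere.

*Part 1.* Since $V_\infty<\infty$ almost surely, the path has finite length and a limit $x^{(\infty)}$. Choose $M>0$ with $\mathrm P(V_\infty\le M)\ge1/2$. By Theorem 1, from every state $(x,\sigma)$ the limit lies within $M\sigma$ of $x$ with probability at least $1/2$.

Fix a hyperplane $\Pi$. At the state $(x,\sigma)$, write $\Pi=\{\langle u,\cdot\rangle=h\}$ with $|u|=1$ and $\langle u,x\rangle\ge h$. With probability $\delta=\Phi(-M)^\lambda$, all offspring satisfy $\langle u,Z_k\rangle>M$. Whichever of them are selected, the next state $(x',\sigma')$ then satisfies

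$$\langle u,x'\rangle-h>M\sigma\,\frac1\mu\sum_{i\le\mu}e^{Y_{i:\lambda}}\ge M\sigma',$$

by the inequality of arithmetic and geometric means. Thus $\mathrm P(x^{(\infty)}\in\Pi\mid\mathcal F_g)\le1-\delta/2$ for all $g$. Lévy's zero–one law gives $\mathrm P(x^{(\infty)}\in\Pi)=0$.

The maximizers of $f$ form a convex null set, so they lie in a hyperplane.

*Part 2.* Put $v=\nabla f/|\nabla f|$. Cover $\{\nabla f\ne0\}$ by countably many open balls $O$ with the following property. On the concentric ball of twice the radius, $\nabla f$ is Lipschitz and bounded away from zero, and $\langle e,v\rangle\ge1/2$ for some fixed unit vector $e$.

Fix such a ball, and let $E$ be the event that $x^{(g)}$ converges to a point of $O$. It suffices to show $\mathrm P(E)=0$. Constants $C$ below do not depend on the state.

*(a) Rankings are nearly linear.* Call a generation at $x\in O$ *irregular* if $f$ and $\langle v(x),\cdot\rangle$ rank the offspring differently. We claim that this has probability at most $C\sigma$.

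By Markov's inequality, some $\sigma|W_k|$ exceeds the radius of $O$ with probability at most $C\sigma$. Otherwise, Taylor's formula shows that a pair $k,l$ can be ranked differently only if

$$|\langle v(x),W_k-W_l\rangle|\le C\sigma(|W_k|^2+|W_l|^2). \tag{7}$$

Condition on $Y_k,Y_l$, and put $a^2=e^{2Y_k}+e^{2Y_l}$ and $\Xi=(Z_k,Z_l)$. The left side of (7) equals $a|\Xi||\Theta|$, where $\Theta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{2n}$. The variable $\Theta$ is independent of $|\Xi|$ and has a bounded density. The right side is at most $C\sigma a^2|\Xi|^2$. So (7) has probability at most $C\sigma\,\mathrm E[a]\,\mathrm E|\Xi|$, which proves the claim.

*(b) On $E$, $\sigma^{(g)}\to0$ almost surely.* Put $A_g=(x^{(g+1)}-x^{(g)})/\sigma^{(g)}$. At every state,

$$\mathrm P(|A_g|\ge1\mid\mathcal F_g)\ge \mathrm P([W]_1\ge1)^\lambda>0.$$

If $\sigma^{(g)}\ge\varepsilon$ infinitely often, the conditional Borel–Cantelli lemma gives infinitely many steps of length at least $\varepsilon$. This excludes convergence.

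*(c) On $E$, $\sum_g\sigma^{(g)}<\infty$ almost surely.* Under the ranking by $\langle v(x),\cdot\rangle$, the average of the selected $W_k$ has expectation $\gamma v(x)$ by isotropy. The constant $\gamma$ is positive because $\mu<\lambda$. Under either ranking, the average has norm at most $\sum_k|W_k|$. Step (a) and the Cauchy–Schwarz inequality therefore give

$$\mathrm E[\langle e,A_g\rangle\mid\mathcal F_g]\ge\gamma/2-C\sqrt{\sigma^{(g)}}\qquad\text{if }x^{(g)}\in O.$$

On $E$ this is eventually at least $\gamma/4$. The martingale

$$\sum_{j<g}\min(\sigma^{(j)},1)\big(\langle e,A_j\rangle-\mathrm E[\langle e,A_j\rangle\mid\mathcal F_j]\big)$$

has predictable variation at most $C\sum_{j<g}\sigma^{(j)}$. It is thus $o(\sum_{j<g}\sigma^{(j)})$ wherever this sum diverges. On $E$, divergence of the sum would force $\langle e,x^{(g)}\rangle\to\infty$, which is impossible.

*(d) Conclusion.* By (a), (c) and the conditional Borel–Cantelli lemma, almost surely on $E$ only finitely many generations are irregular.

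Let $\tilde\xi_g$ be the average of the $Y_k$ over the $\mu$ offspring that are best for $\langle v(x^{(g)}),\cdot\rangle$, using $e$ in place of $v$ outside $O$. By isotropy, the $\tilde\xi_g$ are independent copies of $\xi$. Their mean is nonnegative by Theorem 2 and their variance is positive. Hence their partial sums have limit superior $+\infty$ almost surely.

On $E$, the difference $\log\sigma^{(g)}-\sum_{j<g}\tilde\xi_j$ is eventually constant. This contradicts (b) unless $\mathrm P(E)=0$. □

**Corollary 3** *Let $f$ be concave with a locally Lipschitz gradient, and let its set of maximizers have empty interior. For the strategy of Theorem 4, the probability of convergence to a non-optimal point is one if $\mu>\lambda/2$ and zero if $\mu\le\lambda/2$.*

**Proof** The function is admissible, and its stationary points are its maximizers. □

The corollary does not assert convergence to a maximizer when $\mu\le\lambda/2$.

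## 6 Relevance of the Assumptions

The following examples concern the drift in one generation at $x=0$, for any $\sigma>0$. In each of them, $Z$ is point-symmetric and independent of $Y\sim\mathcal N(0,\tau^2)$, $\tau>0$. The symmetry and stationarity assumptions of Hansen (2006) are therefore satisfied by $\mathrm{ES_{IG}}$.

First, plateaus must be excluded.

**Proposition 1** *Let $Z\sim\mathcal N(0,\mathbf I)$, and let ties be broken uniformly at random. On the quasi-concave function $f(x)=\max(x_1,0)$, the drift $\Delta_0=\Delta_f(0,\sigma)$ is positive for every $\mu<\lambda$ and does not depend on $n$.*

**Proof** Give each offspring an independent uniform label for tie-breaking. The proof of (3) applies with $U$ defined from the resulting order. For $q\le1/2$ we have $G_f(q)=G_{\rm lin}(q)$, which is positive for $q<1/2$. For $q\ge1/2$, the event $\{U\le q\}$ depends only on the sign of $[Z]_1$ and on the label, so $G_f(q)=0$. Neither expression depends on $n$. □

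Second, without isotropy the bound $\lambda/2$ for a positive drift disappears altogether, even on concave functions.

**Proposition 2** *Let $Z$ mutate one uniformly chosen coordinate by a standard normal number. For every $\mu<\lambda$ and all sufficiently large $n$, there is an admissible concave function with $\Delta_f(0,\sigma)>0$.*

**Proof** For $M>1$, take

$$f(x)=\sum_{i=1}^n\min(x_i,M^ix_i).$$

This function is concave and has no maximizer. Write $Z_k=N_ke_{I_k}$. The fitness of offspring $k$ is $\sigma e^{Y_k}N_k$ if $N_k>0$, and $\sigma M^{I_k}e^{Y_k}N_k$ otherwise.

The indices $I_k$ are all distinct with a probability $p_n\to1$, independently of the $Y_k$ and $N_k$. Condition on this event and let $M\to\infty$. The offspring with $N_k<0$ are then eventually ranked by their indices, which is an independent uniform order. The limiting ranking is that of Proposition 1. By dominated convergence,

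$$\liminf_{M\to\infty}\Delta_f(0,\sigma)\ge p_n\Delta_0-(1-p_n)\lambda\,\mathrm E|Y|.$$

The right side is positive for large $n$. □

Third, Theorem 2 covers isotropic Cauchy mutations. For the coordinate-wise Cauchy mutations used by Yao et al. (1999), its inequality can fail by a factor approaching the dimension.

**Proposition 3** *Let $Z$ have independent standard Cauchy coordinates. Fix $\mu$, $n$ and $\tau$, and let $\lambda\to\infty$. On every nonconstant linear function the drift tends to $\tau^2$. On the admissible concave function $f(x)=\min_ix_i$, the drift at $x=0$ tends to $n\tau^2$.*

**Proof** Consider $f(x)=\min(x_1,\dots,x_d)$ with $d\le n$. Then $K_q=\{w:w_1,\dots,w_d\ge a\}$, where $a\to\infty$ as $q\to0$. For $a>0$,

$$\mathrm P(W\in K_q\mid Y)=\big(\pi^{-1}\arctan(e^Y/a)\big)^d .$$

The quantity $a\arctan(e^Y/a)$ is at most $e^Y$ and tends to $e^Y$. By dominated convergence,

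$$\lim_{q\to0}\frac{G_f(q)}q=\frac{\mathrm E[Ye^{dY}]}{\mathrm E[e^{dY}]}=d\tau^2 .$$

Hence $G_f(q)/q$ is bounded on $(0,1)$. Since $Q\to0$ in probability, (3) gives $\Delta_f(0,\sigma)\to d\tau^2$.

Taking $d=n$ proves the second claim. The first is the case $d=1$, because $\langle v,Z\rangle$ is distributed as a positive multiple of $[Z]_1$. □

## 7 Summary and Conclusions

We compared σSA with intermediate recombination on linear functions and on quasi-concave functions without plateaus. Under Assumption 2, which covers the standard Gaussian operators, the linear function produces the stochastically largest step-sizes over the whole run. Every function of the class that is not essentially linear gives a strictly smaller selection drift at every state.

For Gaussian mutations and geometric recombination of step-sizes, Hansen's three regimes become sharp limits for the whole class.

- For $\mu<\lambda/2$, covering $D$ initial step-sizes takes asymptotically at least $\log D/\Delta_{\rm lin}$ generations.
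- For $\mu=\lambda/2$, the best possible time scale is $\log^2D$.
- For $\mu>\lambda/2$, the distance is covered with probability at most $D^{-\kappa+o(1)}$, and the strategy almost surely converges to a non-optimal point.

In this setting, the demand that $\log\sigma$ increase on $f_{\rm linear}$ is a test of the most favorable case. A strategy that fails it has no positive drift at any state of any admissible function. Section 6 shows that this conclusion does not extend to functions with plateaus or to mutations that are merely point-symmetric.
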